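# Exact local rate and phase transition of Normalized IHT for Low-Rank Matrix Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalized iterative hard thresholding (NIHT) computes its stepsize by a line search on a part of the tangent space, and then applies that stepsize to the whole gradient. This paper determines what the mismatch costs. For Gaussian measurements in high dimension, we obtain the exact local linear rate in terms of two ratios: the number $\gamma$ of degrees of freedom per measurement, and the fraction $\theta$ of the tangent space used by the line search. If $\theta\ge 1/3$, NIHT has the rate of the optimal constant stepsize for every $\gamma<1$. If $\theta<1/3$, the true matrix becomes unstable at an explicit sample size, which is up to $3+2\sqrt2$ times the number of degrees of freedom. The upper bound on the rate holds for every initial point in a ball whose radius does not depend on the dimension. The main tool is a deterministic localization theorem: for arbitrary stepsizes, gradient iterates on a quadratic are concentrated on a small part of the spectrum at most times.

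## 1 Introduction

Low-rank matrix estimation asks for a matrix $X_\star\in\mathbb R^{n_1\times n_2}$ of rank $r$, given linear measurements $y_{\mathsf{ob}}=\mathcal A(X_\star)\in\mathbb R^m$. A standard formulation is

$$\min_X\ f(X):=\tfrac12\|\mathcal A(X)-y_{\mathsf{ob}}\|^2\quad\text{s.t.}\quad \operatorname{rank}(X)=r. \tag{1}$$

Iterative Hard Thresholding (IHT) [6] follows each gradient step with a truncated singular value decomposition (SVD). For a constant stepsize, its local rate is determined by the extreme eigenvalues $\lambda_{\min},\lambda_{\max}$ of $\mathcal A^*\mathcal A$ on the tangent space at $X_\star$ [7, 15, 16]. This space has dimension $N=r(n_1+n_2-r)$. The best constant stepsize is $2/(\lambda_{\max}+\lambda_{\min})$, and its rate is also the worst-case rate of exact line search on the tangent space [7].

The NIHT algorithm of Tanner and Wei [13] uses a different line search. It first projects the gradient onto the column space of the iterate, onto its row space, or onto both. NIHT with the first choice converges globally when the restricted isometry constant satisfies $R_{3r}<1/5$, and in experiments it succeeds with $m$ close to $N$ [13]. Restricted isometry arguments need $m$ to be a large multiple of $N$. Guarantees for Riemannian and scaled gradient methods likewise give the sample size only up to constant factors [8, 18, 19].

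Li, Peng, Pan and Zhao [7] compare the three NIHT stepsizes with exact line search. In their experiments the first one runs at about the same rate as exact line search, but their rate formulas do not cover it. This suggests a question: *how much of the tangent space must the line search see in order to lose nothing?* We show that, for Gaussian Matrix Sensing (MS), the answer is one third. To our knowledge, neither the exact local rate of NIHT nor its stability threshold was known.

Two features make the question harder than for a constant stepsize. The NIHT stepsize depends on the direction of the error, so there is no iteration matrix. It also need not decrease $f$, even arbitrarily near $X_\star$.

The paper makes three contributions. 1) We find the exact local rate for all three stepsizes, with a basin of attraction of radius proportional to $\sigma_r(X_\star)$. 2) We locate the sample size below which $X_\star$ is unstable. 3) We prove a localization theorem for gradient iterations with arbitrary stepsizes, which lets us treat all initial points and all times on a single random event. Table 1 summarizes the rates.

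**Table 1.** Local behavior for Gaussian MS, with $\gamma=\lim N/m$ and $\lambda_+=(1+\sqrt\gamma)^2$. The line search uses a fraction $\theta$ of the tangent space.

| Algorithm | Local linear rate | Threshold for $m/N$ |
|---|---|---|
| IHT, optimal constant stepsize | $\frac{2\sqrt\gamma}{1+\gamma}$ | $1$ |
| NIHT, $\theta\ge1/3$ | $\frac{2\sqrt\gamma}{1+\gamma}$ | $1$ |
| NIHT, $\theta<1/3$ | $\max\Big\{\frac{2\sqrt\gamma}{1+\gamma},\ \frac{\lambda_+}{1-\theta+\theta\lambda_+}-1\Big\}$ | $\Big(\sqrt{\frac{2-2\theta}{1-2\theta}}-1\Big)^{-2}$ |

### 1.1 Notation and Organization

Let $\mathbb M_r$ be the manifold of $n_1\times n_2$ matrices of rank $r$. For $X=U\Sigma V^\top\in\mathbb M_r$, put $P_U=UU^\top$ and $P_U^\perp=I-P_U$. The projection onto the tangent space $\mathbb T_X$ is $\mathcal P_{\mathbb T_X}W=W-P_U^\perp WP_V^\perp$. We write $\mathbb T=\mathbb T_{X_\star}$ and $E_t=X_t-X_\star$.

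Elements of $\mathbb T$ written in lowercase are treated as vectors, and $\|\cdot\|$ is then the Euclidean (Frobenius) norm. For other matrices and for operators, $\|\cdot\|$ is the spectral norm. For symmetric $H$, $1_J(H)$ is the spectral projection onto the set $J$. Lebesgue measure is $|\cdot|$, and $x_+=\max\{x,0\}$.

The algorithm commutes with scaling, so **we normalize $\sigma_r(X_\star)=1$**. In general all radii are multiplied by $\sigma_r(X_\star)$. Constants $c,C>0$ may change from line to line, and never depend on the dimensions or on $X_\star$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

Sect. 2 states the main theorem. Sect. 3 presents the localization theorem, and Sect. 4 applies it to the stepsize. Sect. 5 evaluates the formulas and Sect. 6 concludes. The proofs are in the Appendix.

## 2 Local convergence of NIHT Algorithm

### 2.1 NIHT Algorithm with three stepsizes

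Fix one of the following rules, each of which defines a subspace $\mathbb S_X\subset\mathbb T_X$:

$$\mathcal P_{\mathbb S_X}W=P_UW\ \ (\text{rule }u),\qquad WP_V\ \ (\text{rule }v),\qquad P_UWP_V\ \ (\text{rule }uv). \tag{2}$$

The dimension $d$ of $\mathbb S_X$ is $rn_2$, $rn_1$ and $r^2$, respectively. Its elements have rank at most $r$.

> **Algorithm 1** (NIHT [13]). Given $X_0\in\mathbb M_r$, for $t=0,1,\dots$:
>
> 1. restrict the gradient: $Z_t=\mathcal P_{\mathbb S_{X_t}}\nabla f(X_t)$;
> 2. set the stepsize: $\mu_t=\|Z_t\|_F^2/\|\mathcal A(Z_t)\|^2$;
> 3. update: $X_{t+1}=\mathcal P_r(X_t-\mu_t\nabla f(X_t))$, where $\mathcal P_r$ is the truncated SVD.

If $Z_t=0$, any nonzero element of $\mathbb S_{X_t}$ may be used in step 2. We write $s_t=1/\mu_t$.

Throughout, $X_\star$ is deterministic and $\mathcal A(X)=(\langle A_i,X\rangle)_{i\le m}$, where all entries of the $A_i$ are independent $\mathcal N(0,1/m)$ variables. We consider any sequence of problems with

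$$N\to\infty,\qquad N/m\to\gamma\in(0,1),\qquad d/N\to\theta\in[0,1]. \tag{3}$$

The rank may be fixed or growing, and the condition number of $X_\star$ is arbitrary.

### 2.2 Linearization of the iteration

Define

$$H=\mathcal P_{\mathbb T}\mathcal A^*\mathcal A|_{\mathbb T},\qquad P=\mathcal P_{\mathbb S_{X_\star}},\qquad g_t=H\mathcal P_{\mathbb T}E_t,\qquad R(y)=\frac{\langle y,Hy\rangle}{\|y\|^2}. \tag{4}$$

The operator $H$ is a Wishart matrix. Its extreme eigenvalues $\lambda_{\max},\lambda_{\min}$ tend in probability to $\lambda_\pm=(1\pm\sqrt\gamma)^2$. Let $v_+,v_-$ be corresponding unit eigenvectors.

**Lemma 1 (Linearization).** Let $J_0\subset(0,4)$ be a compact interval whose interior contains $[(1-\sqrt{\theta\gamma})^2,(1+\sqrt{\theta\gamma})^2]$. There are $c,C$ such that the following holds w.h.p. If $X_t\in\mathbb M_r$ and $\|E_t\|_F\le c$, then $X_{t+1}\in\mathbb M_r$, $s_t\in J_0$, and

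$$\begin{gathered}\|E_{t+1}\|_F\le C\|E_t\|_F,\qquad C^{-1}\|E_t\|_F\le\|g_t\|\le C\|E_t\|_F,\\ \|Z_t-Pg_t\|_F\le C\|g_t\|^2,\qquad \|g_{t+1}-(I-\mu_tH)g_t\|\le C\|g_t\|^2.\end{gathered} \tag{5}$$

See Appendix B for proof. We fix such an interval $J_0$. When $\theta<1$ we choose it inside $(\lambda_-,\lambda_+)$.

### 2.3 Convergence rate and phase transition

Put

$$s_{\mathrm{top}}=1-\theta+\theta\lambda_+,\qquad s_*=\min\{1+\gamma,\ s_{\mathrm{top}}\},\qquad \rho=\frac{\lambda_+}{s_*}-1. \tag{6}$$

**Theorem 1 (Convergence for NIHT).** Assume (3).

(i) Let $\rho<1$ and $\varepsilon>0$. There are $c,C$, depending only on $\gamma,\theta,\varepsilon$, such that w.h.p. every $X_0\in\mathbb M_r$ with $\|E_0\|_F\le c$ satisfies
$$\|E_t\|_F\le C(\rho+\varepsilon)^t\|E_0\|_F\qquad\text{for all }t\ge0 .$$

(ii) If also $\theta<1$, the constants can be chosen so that w.h.p. every such $X_0\ne X_\star$ with $|\langle E_0,v_\pm\rangle|\ge C\|E_0\|_F^2$ for both signs satisfies
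$$\liminf_{t\to\infty}\|E_t\|_F^{1/t}\ge\rho-\varepsilon,\qquad \limsup_{t\to\infty}\frac1t\sum_{j<t}\Big|\mu_j-\frac1{s_*}\Big|\le\varepsilon .$$

(iii) Let $\rho>1$. There are $c,C$, depending only on $\gamma,\theta$, such that the following holds w.h.p. If $X_0\in\mathbb M_r$, $0<\|E_0\|_F\le c$ and $|\langle E_0,v_+\rangle|\ge C\|E_0\|_F^{1+c}$, then $\|E_t\|_F>c$ for some $t$.

See Appendix E for proof. For each instance, the initial points excluded in (ii) and (iii) lie in cusps tangent to hyperplanes of $\mathbb T$, so they have density zero at $X_\star$. Thus $\rho$ is both the worst-case and the typical local rate.

**Corollary 1 (Phase transition).** If $\theta\ge1/3$, then $\rho=2\sqrt\gamma/(1+\gamma)<1$ for every $\gamma<1$. If $\theta<1/3$, then w.h.p. $X_\star$ is locally attracting when

$$\frac1\gamma>\left(\sqrt{\frac{2-2\theta}{1-2\theta}}-1\right)^{-2}, \tag{7}$$

and unstable when the strict inequality is reversed. In this case $\rho$ equals $2\sqrt\gamma/(1+\gamma)$ exactly when $\sqrt\gamma\le2\theta/(1-\theta)$.

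Indeed, $s_{\mathrm{top}}\ge1+\gamma$ is equivalent to $\theta\ge\sqrt\gamma/(2+\sqrt\gamma)$, and $\rho<1$ is equivalent to $(1-2\theta)\lambda_+<2-2\theta$.

**Remark 1 (Choice of the rule).** The larger of the two one-sided subspaces has $d/N\ge1/2$. So rule $u$ for $n_1\le n_2$, and rule $v$ otherwise, always gives the rate of the optimal constant stepsize. The orientation matters: rule $u$ has $d/N\ge1/3$ only when $n_1\le2n_2+r$.

**Remark 2 (Relation to exact line search).** Exact line search on a quadratic typically alternates between two stepsizes forever [1]. Part (ii) shows that a partial line search removes this oscillation, in time average and in high dimension. When $s_*=1+\gamma$, the stepsize it selects is the optimal constant $2/(\lambda_++\lambda_-)$.

## 3 Spectral localization of gradient iterations

For an eigenvector $y$ of $H$, rotational invariance suggests that NIHT chooses

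$$s\approx1-\theta+\theta R(y). \tag{8}$$

This formula is false for some vectors. For example, $y\in\mathbb S_{X_\star}$ gives $s=R(y)$. Moreover, the iterates depend on $\mathcal A$ and there are infinitely many of them, so they cannot be treated as independent of $\mathcal A$. We show instead that any gradient iteration spends most of its time in a small set, on which (8) holds uniformly. The results of this section are deterministic.

**Lemma 2 (Anti-concentration for nested polynomials).** Let $s_0,s_1,\ldots\in[0,1]$, let $h:[0,1]\to\mathbb R$ be measurable, and put
$$F_t(x)=h(x)+\sum_{j<t}\log|x-s_j|,\qquad q_t=\sup_{z\in\mathbb R}\big|\{x\in[0,1]:F_t(x)\in[z,z+1]\}\big| .$$
There is an absolute constant $C$ such that $\frac1L\sum_{t<L}q_t^2\le C/\sqrt n$ whenever $n\ge1$ and $L\ge4^{10^n}$.

Divide $[0,4)$ into $K$ equal half-open cells. Call a vector $y$ **$(\eta,K)$-localized** if some union $J$ of at most $\eta K$ cells satisfies $\|y-1_J(H)y\|\le\eta\|y\|$.

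**Theorem 2 (Localization).** For every $\eta\in(0,1)$ there is $L_0$ with the following property. Let $L\ge L_0$ and $K\ge16L^2/\eta$. Let $H$ be any symmetric matrix with spectrum in $[0,4)$, and let $y_{t+1}=(I-H/s_t)y_t$, with arbitrary $y_0$ and arbitrary $s_t\in(0,4]$. Then $y_t$ is $(\eta,K)$-localized for all but at most $\eta L$ of the times $t<L$.

See Appendix C for both proofs. The set $J$ may change with $t$.

**Remark 3 (Related Work).** Lemma 2 is an irregularity-of-distribution statement in the tradition of Roth [11]. Wagner [17] and Beck [2] showed that polynomials with nested zeros on the unit circle cannot stay uniformly bounded. We need a different conclusion, namely that every level band has small measure, uniformly in the weight $h$. The proof uses the standard energy increment argument over scales.

## 4 Asymptotic behavior of the NIHT stepsize

The first step makes (8) precise for localized vectors.

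**Lemma 3 (Stepsize at localized vectors).** Let $\theta>0$ and $\delta>0$. For all sufficiently small $\eta>0$ and every fixed $K$, the following holds w.h.p. If $y\in\mathbb T\setminus\{0\}$ is $(\eta,K)$-localized, $\operatorname{rank}Z\le r$ and $\|Z-Py\|_F\le\eta\|y\|$, then $Z\ne0$ and
$$\left|\frac{\|\mathcal A(Z)\|^2}{\|Z\|_F^2}-\big(1-\theta+\theta R(y)\big)\right|\le\delta .$$

Given a run of Algorithm 1, consider the linear iteration with the same stepsizes, and its deviation from (8):
$$y_0=g_0,\qquad y_{t+1}=(I-\mu_tH)y_t,\qquad b_t=s_t-\big(1-\theta+\theta R(y_t)\big).$$
For fixed $L$ and sufficiently small $\|E_0\|_F$, induction on (5) gives

$$\|g_t-y_t\|\le C_L\|g_0\|^2\qquad(t\le L). \tag{9}$$

**Proposition 1 (Averaged stepsize formula).** Let $\delta>0$. For all sufficiently large $L$ and every $\zeta>0$ there is $c$ such that, w.h.p., every run with $\|E_0\|_F\le c$ satisfies
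$$\|y_L\|\le\zeta\|y_0\|\qquad\text{or}\qquad\frac1L\sum_{t<L}|b_t|\le\delta .$$

The iteration with stepsize (8) has a monotone quantity. When the $y_t$ are nonzero, put $x_t=(-1)^ty_t/\|y_t\|$ and $\alpha_t=\|(H-s_t)x_t\|$, so that $(H-s_t)x_t=\alpha_tx_{t+1}$.

**Lemma 4 (Monotonicity).** Let $\mathcal E_t=\theta\alpha_t^2+(1-\theta)(s_t-1)^2$ and $\Delta_t=\alpha_{t+1}x_{t+2}-\alpha_tx_t$. Then

$$\mathcal E_{t+1}-\mathcal E_t=\theta\|\Delta_t\|^2+(1-\theta)(s_{t+1}-s_t)^2+2b_t(s_{t+1}-s_t). \tag{10}$$

For $\theta=1$ and $b_t=0$, this is the classical monotonicity for steepest descent due to Akaike [1] and Forsythe [4]. We also follow them, and [10], in working with the spectral measure of the gradient. The term $(1-\theta)(s_{t+1}-s_t)^2$ is what damps the oscillation.

For $\theta<1$ define

$$\psi(s)=\min\{\lambda_+-s,\ s+\lambda_+-2s_*\}\,\exp\big(-(s-s_{\mathrm{top}})_+\big). \tag{11}$$

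Since $2s_*-\lambda_+\le\lambda_-$, this function is positive on $J_0$.

**Proposition 2 (Growth over a block of iterations).** Let $\theta<1$ and $\varepsilon>0$. There are $L$ and $c$ such that, w.h.p., every run with $\|E_0\|_F\le c$ satisfies

$$\|g_L\|\le e^{\varepsilon L}\|g_0\|\prod_{t<L}\frac{\psi(s_t)}{s_t}. \tag{12}$$

See Appendix D for the proofs in this section. Inequality (12) yields both bounds on the rate. When $\rho<1$, each factor is at most $\rho$. Conversely, $\|g_t\|$ cannot decay faster than its components along $v_\pm$, and this forces $s_t$ to be near $s_*$ on average.

## 5 Numerical Examples

Table 2 evaluates (6) and (7) when $r=o(\min\{n_1,n_2\})$. The entries come from the formulas and are not simulations. A value $\rho>1$ means instability.

**Table 2.** Thresholds and rates of NIHT.

| Rule and shape | $\theta$ | Stable for $m/N$ above | Optimal rate for $m/N$ above | $\rho$ at $m=2N$ | $\rho$ at $m=4N$ |
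|---|---|---|---|---|---|
| $u$, $n_1\le2n_2$ | $\ge1/3$ | 1 | 1 | 0.943 | 0.800 |
| $u$, $n_1=3n_2$ | $1/4$ | 1.866 | 2.25 | 0.971 | 0.800 |
| $u$, $n_1=4n_2$ | $1/5$ | 2.496 | 4 | 1.107 | 0.800 |
| $u$, $n_1=10n_2$ | $1/11$ | 4.153 | 25 | 1.482 | 1.020 |
| $uv$, any shape | $0$ | 5.828 | never | 1.914 | 1.250 |

For instance, at $m=2N$ a $4n\times n$ matrix is unstable for rule $u$. After transposing the problem, the same rule converges locally at rate $0.943$.

## 6 Conclusion

We have determined the local rate of NIHT for Gaussian MS. A line search on one third of the tangent space matches the optimal constant stepsize down to the information limit, and a smaller fraction does not.

The results are local. They do not show that a given initialization reaches the basin, or that a run which leaves it never returns, and they omit the critical case $\rho=1$. Matrix completion also remains open. Theorem 2 applies to it, but Lemmas 1 and 3 would need substitutes.

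## Appendix A. Auxiliary lemmas

### A.1 Standard estimates

**Lemma 5.** Let $G$ be an $m\times k$ matrix with independent $\mathcal N(0,1/m)$ entries, and let $u>0$.

(a) [3] If $k\le m$, all singular values of $G$ are within $\sqrt{k/m}+u$ of $1$ with probability at least $1-2e^{-mu^2/2}$.

(b) [9] If $k/m\to\gamma\in(0,1)$, the empirical spectral distribution of $G^\top G$ converges weakly in probability to the Marchenko–Pastur law. This law has mean $1$, support $[\lambda_-,\lambda_+]$ and a bounded density.

(c) [5] For a set $\mathcal Z$ of unit vectors, let $w=\mathbb E\sup_{z\in\mathcal Z}\langle\xi,z\rangle$, with $\xi$ standard Gaussian. Then $\sup_{z\in\mathcal Z}\|Gz\|\le1+w/\sqrt m+u$ with probability at least $1-e^{-mu^2/2}$.

(d) [14] A function on $SO(N)$ that is $1$-Lipschitz for the Frobenius norm deviates from its Haar mean by more than $u$ with probability at most $2e^{-cNu^2}$.

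(e) (van der Corput; [12, Ch. VIII]) If $\phi$ is real and smooth on a bounded open interval $J$, and $|\phi''|\ge\kappa>0$ there, then $|\int_Je^{i\phi}|\le8\kappa^{-1/2}$.

For the unit-norm matrices of rank at most $2r$, we have $w\le\sqrt{2r}(\sqrt{n_1}+\sqrt{n_2})\le2\sqrt{2N}$. So (c) gives, w.h.p.,

$$\|\mathcal A(Z)\|\le4\|Z\|_F\qquad\text{whenever }\operatorname{rank}Z\le2r. \tag{13}$$

By (a) and (b), $\lambda_{\max}\to\lambda_+$, $\lambda_{\min}\to\lambda_-$ and $\operatorname{tr}H/N\to1$ in probability. In particular, the spectrum of $H$ lies in $(0,4)$ w.h.p.

### A.2 Perturbation of subspaces

Define the norm $\|W\|_{(r)}=\max\{\langle W,Z\rangle:\operatorname{rank}Z\le r,\ \|Z\|_F\le1\}$. It dominates $\|W\|$. If $\operatorname{rank}Z\le2r$, then $\langle W,Z\rangle\le\sqrt2\|W\|_{(r)}\|Z\|_F$. The next lemma is a variant of estimates in [18].

**Lemma 6.** Let $X\in\mathbb M_r$ and $E=X-X_\star$. Then $E-\mathcal P_{\mathbb T}E$ has rank at most $r$ and Frobenius norm at most $\|E\|_F^2$. For every $W$, both $(\mathcal P_{\mathbb T_X}-\mathcal P_{\mathbb T})W$ and $(\mathcal P_{\mathbb S_X}-P)W$ have Frobenius norm at most $3\|E\|_F\|W\|_{(r)}$.

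*Proof.* From $P_U^\perp X_\star=-P_U^\perp E$ we get $\|P_U-P_{U_\star}\|=\|P_U^\perp U_\star\|\le\|E\|$, and likewise for $V$. The first claim follows from
$$E-\mathcal P_{\mathbb T}E=P_{U_\star}^\perp XP_{V_\star}^\perp=P_{U_\star}^\perp P_UEP_{V_\star}^\perp .$$
Since $P_U-P_{U_\star}$ has rank at most $2r$, we have $\|(P_U-P_{U_\star})W\|_F\le\sqrt2\|E\|\,\|W\|_{(r)}$, and likewise on the right. Each difference in the second claim is a sum of at most two such terms, possibly multiplied by projections. ∎

## Appendix B. Proof of Lemma 1

By Lemma 6, $\|\mathcal P_{\mathbb T}E_t\|_F\ge\|E_t\|_F/2$ for small $c$. This gives the equivalence of $\|g_t\|$ and $\|E_t\|_F$. By (13) and Lemma 6,
$$\|\nabla f(X_t)\|_{(r)}\le16\|E_t\|_F,\qquad \|\mathcal P_{\mathbb T}\nabla f(X_t)-g_t\|_F\le16\|E_t\|_F^2 .$$
Since $P=P\mathcal P_{\mathbb T}$, Lemma 6 now gives the bound on $Z_t-Pg_t$.

For a unit-norm $Z\in\mathbb S_{X_t}$, the matrix $Z-PZ$ has rank at most $2r$ and Frobenius norm at most $3\|E_t\|_F$. Apply Lemma 5(a) to $\mathcal A$ restricted to $\mathbb S_{X_\star}$, and (13) to $Z-PZ$. Then $\|\mathcal A(Z)\|$ is within $\sqrt{\theta\gamma}+o(1)+C\|E_t\|_F$ of $1$. Hence $s_t\in J_0$ for small $c$.

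Write $X_{t+1}=\mathcal P_r(X_\star+W)$ with $W=E_t-\mu_t\nabla f(X_t)$. Then $\|W\|_{(r)}\le C\|E_t\|_F<1/2$. By Weyl's inequality, the truncation is unique and has rank $r$. Its optimality gives $\|W-E_{t+1}\|_F\le\|W\|_F$, that is, $\|E_{t+1}\|_F^2\le2\langle W,E_{t+1}\rangle$. Therefore $\|E_{t+1}\|_F\le3\|W\|_{(r)}$.

The residual $W-E_{t+1}$ is orthogonal to $\mathbb T_{X_{t+1}}$. By Lemma 6,
$$\|\mathcal P_{\mathbb T}(W-E_{t+1})\|_F\le3\|E_{t+1}\|_F\|W-E_{t+1}\|_{(r)}\le C\|E_t\|_F^2 .$$
Thus $\mathcal P_{\mathbb T}E_{t+1}=\mathcal P_{\mathbb T}E_t-\mu_tg_t+O(\|E_t\|_F^2)$. Applying $H$ completes the proof. ∎

## Appendix C. Proofs in Sect. 3

### C.1 Proof of Lemma 2

**Step 1: Oscillation at a coarse scale.** Let $G(x)=\sum_{j=1}^\tau\log|x-z_j|$ with $z_j\in[0,1]$. Let $J\subset[0,1]$ be an interval of length $\tau^{-1/2}$, and put $\varphi(\xi)=|J|^{-1}\int_Je^{i\xi G}$.

Cut $J$ at the points $z_j$. On each open piece $J'$,
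$$-G''(x)=\sum_j(x-z_j)^{-2}\ge|J'|^{-2}.$$
Indeed, either $J'$ has some $z_j$ as an endpoint, or $J$ was not cut and the sum is at least $\tau=|J|^{-2}$. Summing Lemma 5(e) over the pieces gives $|\varphi(\xi)|\le8|\xi|^{-1/2}$.

The quantity $1-|\varphi(\xi)|^2$ is the mean of $1-\cos\big(\xi(G(x)-G(x'))\big)$ over $J\times J$. Also $1-\cos\ell z\le\ell^2(1-\cos z)$ for integers $\ell$. For $0<|\xi|\le1$ take $\ell=\lceil256/|\xi|\rceil$, so that $|\varphi(\ell\xi)|\le1/2$. This gives

$$1-|\varphi(\xi)|^2\ge c_0\xi^2,\qquad c_0=\tfrac34\cdot257^{-2}. \tag{14}$$

**Step 2: Regularity at a fine scale.** Let $\tau_k=4^{10^k}$. Let $\mathbb E_k$ denote averaging over the dyadic intervals of length $\tau_k^{-1/2}$, and let $\|\cdot\|_2$ be the norm of $L^2[0,1]$. Take $G$ as above with $\tau=\tau_k$, and put $u=e^{i\xi G}$ with $|\xi|\le1$.

The intervals of level $k+1$ have length $\tau^{-5}$. Those within distance $\tau^{-3}$ of some $z_j$ have total length at most $4\tau^{-2}$, and the variance of $u$ on each is at most $1$. On each of the others $|G'|\le\tau^4$, so $u$ varies by at most $\tau^{-1}$. Therefore

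$$\|u-\mathbb E_{k+1}u\|_2^2\le5\tau^{-2}. \tag{15}$$

**Step 3: Comparison of the scales.** Fix $0<|\xi|\le1$. Put $\Phi_t=e^{i\xi F_t}$ and $D_{k,t}=\|(\mathbb E_{k+1}-\mathbb E_k)\Phi_t\|_2$. By orthogonality, $\sum_kD_{k,t}^2\le1$ for every $t$.

With $\tau=\tau_k$ we have $\Phi_{t+\tau}=u\Phi_t$, where $u$ is as in Step 2. Since $|\Phi_t|=1$, (15) gives
$$\|\mathbb E_{k+1}\Phi_{t+\tau}-u\,\mathbb E_{k+1}\Phi_t\|_2\le2\|u-\mathbb E_{k+1}u\|_2\le5/\tau .$$
Consequently
$$\|\mathbb E_k\Phi_{t+\tau}-u\,\mathbb E_k\Phi_t\|_2\le D_{k,t}+D_{k,t+\tau}+5/\tau .$$
On an interval of level $k$, the functions $\mathbb E_k\Phi_t$ and $\mathbb E_k\Phi_{t+\tau}$ are constants $A$ and $B$. The mean of $|B-uA|^2$ there is at least $|A|^2$ times the variance of $u$. By (14), it is at least $c_0\xi^2|A|^2$. Hence
$$c_0\xi^2\Big|\int_0^1\Phi_t\Big|^2\le c_0\xi^2\|\mathbb E_k\Phi_t\|_2^2\le3\big(D_{k,t}^2+D_{k,t+\tau_k}^2+25\tau_k^{-2}\big).$$

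Sum over $t<L$ and $0\le k<n$, using
$$\sum_{t<L}D_{k,t+\tau_k}^2\le\tau_k+\sum_{t<L}D_{k,t}^2,\qquad\sum_{k<n}\tau_k\le L,\qquad25\sum_k\tau_k^{-2}<2 .$$
We obtain

$$\frac1L\sum_{t<L}\Big|\int_0^1e^{i\xi F_t}\Big|^2\le\frac{15}{c_0n\xi^2}. \tag{16}$$

**Step 4: Level bands.** The Fejér kernel $\int_{-1}^1(1-|\xi|)e^{i\xi z}d\xi=\big(\frac{\sin(z/2)}{z/2}\big)^2$ is nonnegative, and it exceeds $1/2$ for $|z|\le1$. Put $z=F_t(x)-F_t(x')$ and integrate over $x,x'$. This gives
$$q_t^2\le2\int_{-1}^1\Big|\int_0^1e^{i\xi F_t}\Big|^2d\xi .$$
By (16), the mean of $q_t^2$ is at most $2\int_{-1}^1\min\{1,15/(c_0n\xi^2)\}\,d\xi\le C/\sqrt n$. ∎

### C.2 Proof of Theorem 2

Divide $H$ and the $s_t$ by $4$, so that the cells $J_1,\dots,J_K$ partition $[0,1)$. Localization is invariant under scalar multiples. We may therefore take $y_t=p_t(H)y_0$, where $p_t(x)=\prod_{j<t}(x-s_j)$.

Put $w_{i,t}=\|1_{J_i}(H)y_t\|$. On $J_i$, define $h=\log w_{i,0}$ if $w_{i,0}>0$ and $h=0$ otherwise. Let $F_t$ and $q_t$ be as in Lemma 2.

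Call a cell *near* if its distance from $\{s_0,\dots,s_{L-1}\}$ is less than $L/K$. There are at most $L(2L+2)\le\eta K/4$ near cells. On any other cell $|(\log|p_t|)'|\le K$ for $t<L$. So, if $w_{i,0}>0$,

$$|\log w_{i,t}-F_t(x)|\le1\qquad(x\in J_i). \tag{17}$$

Fix $t<L$ with $y_t\ne0$, the zero vector being localized. Let $J$ be the union of the cells with $w_{i,t}>\eta\|y_t\|/\sqrt K$. Then $\|y_t-1_J(H)y_t\|\le\eta\|y_t\|$, and it remains to count these cells.

At most $\eta K/4$ of them have $w_{i,t}>2\|y_t\|/\sqrt{\eta K}$, and at most $\eta K/4$ are near. On all the remaining cells of $J$, (17) places $F_t$ in one interval of length $M=\lceil2+\log(2\eta^{-3/2})\rceil$. Their number is therefore at most $KMq_t$.

So $y_t$ is localized whenever $q_t\le\eta/(2M)$. By Lemma 2 and Markov's inequality, this fails at no more than $\eta L$ times once $L\ge L_0(\eta)$. ∎

## Appendix D. Proofs in Sect. 4

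### D.1 Proof of Lemma 3

By rotational invariance, $H$ has the law of $O\Lambda O^\top$, where $\Lambda$ is diagonal and $O$ is an independent Haar element of $SO(N)$. Condition on $\Lambda$, with $\|\Lambda\|\le4$ and $\operatorname{tr}\Lambda/N=1+o(1)$. In the eigenbasis, $P$ becomes a uniformly random projection $\tilde P=O^\top PO$ of rank $d$, and $\mathbb E\tilde P=(d/N)I$.

The linear map $B\mapsto\mathbb E\tilde PB\tilde P$ on symmetric matrices commutes with orthogonal conjugation. It therefore has the form $k_1B+k_2(\operatorname{tr}B/N)I$. Taking $B=I$ gives $k_1+k_2=d/N$. Taking $B$ to be a coordinate projection of rank one gives
$$k_1+\frac{k_2}N=\mathbb E\tilde P_{11}^2=\frac{d(d+2)}{N(N+2)} .$$
Hence $\mathbb E\tilde P\Lambda\tilde P=\theta^2\Lambda+\theta(1-\theta)I+o(1)$ in operator norm.

Let $\delta'>0$. For a fixed unit vector $x$, the functions $\langle x,\tilde Px\rangle$ and $\langle x,\tilde P\Lambda\tilde Px\rangle$ are $16$-Lipschitz in $O$. By Lemma 5(d), each is within $\delta'/4$ of its mean, except with probability $2e^{-cN\delta'^2}$.

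There are at most $2^K$ unions $J$ of at most $\eta K$ cells. By Lemma 5(b), w.h.p. each $1_J(\Lambda)$ has rank at most $C\eta N$, where $C$ depends only on $\gamma$. The unit sphere of its range has a $1/4$-net of size at most $9^{C\eta N}$. The supremum of the absolute value of a quadratic form on that sphere is at most twice its maximum on the net.

If $\eta$ is small compared with $\delta'^2$, a union bound now shows that, w.h.p., all unit vectors $y$ in the range of any such $1_J(H)$ satisfy
$$\big|\|Py\|^2-\theta\big|\le\delta',\qquad\big|\langle Py,HPy\rangle-\theta^2R(y)-\theta(1-\theta)\big|\le\delta' .$$
For localized unit vectors, the same holds with $\delta'+C\eta$.

Finally, $\langle Py,HPy\rangle=\|\mathcal A(Py)\|^2$, and $Z-Py$ has rank at most $2r$. By (13), replacing $Py$ by $Z$ costs a further $C\eta$ in both estimates. Divide the second estimate by the first, and take $\delta'$ and $\eta$ small compared with $\theta\delta$. ∎

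### D.2 Proof of Proposition 1

If $\theta=0$, then $b_t=s_t-1$, and it suffices to apply Lemma 1 with a short interval around $1$.

Let $\theta>0$. Choose $\eta\le\delta/8$ for which Lemma 3 holds with accuracy $\delta/2$. Take $L$ and $K$ as in Theorem 2. Suppose that $\|y_L\|>\zeta\|y_0\|$. Since $\|y_{t+1}\|\le C\|y_t\|$, we have $\|y_t\|\ge\zeta C^{-L}\|g_0\|$ for all $t\le L$. By (5) and (9), for small $c$,
$$\|Z_t-Py_t\|_F\le C_L\|g_0\|^2\le\eta\|y_t\| .$$
Thus $|b_t|\le\delta/2$ whenever $y_t$ is localized. By Theorem 2 there are at most $\eta L$ other times, and at those $|b_t|\le4$. ∎

### D.3 Proof of Lemma 4

We have $\alpha_t\langle x_{t+1},x_t\rangle=R(x_t)-s_t$. By symmetry of $H$,
$$\alpha_t\alpha_{t+1}\langle x_{t+2},x_t\rangle=\alpha_t\langle x_{t+1},(H-s_{t+1})x_t\rangle=\alpha_t^2-(s_{t+1}-s_t)(R(x_t)-s_t).$$
Hence
$$\|\Delta_t\|^2=\alpha_{t+1}^2-\alpha_t^2+2(s_{t+1}-s_t)(R(x_t)-s_t).$$
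Multiply by $\theta$ and substitute $\theta(R(x_t)-s_t)=(1-\theta)(s_t-1)-b_t$. Then (10) follows from
$$2(s_{t+1}-s_t)(s_t-1)=(s_{t+1}-1)^2-(s_t-1)^2-(s_{t+1}-s_t)^2 .\qquad∎$$

### D.4 Proof of Proposition 2

If $\theta=0$, then $\psi(1)=\lambda_+-1>1-\lambda_-$. So w.h.p. $\|H-s\|\le e^{\varepsilon/2}\psi(s)$ for all $s$ in a short interval around $1$. Lemma 1, applied with that interval, gives (12) with $L=1$. Assume from now on that $0<\theta<1$.

**Step 1: Equilibria.** Let $\nu$ be a probability measure on $[\lambda_-,\lambda_+]$, and let $s=1-\theta+\theta\int\lambda\,d\nu$. Suppose that $|\lambda-s|=\alpha$ on the support of $\nu$. We claim that $\alpha\le\psi(s)$. Since $s\le s_{\mathrm{top}}$, the claim means
$$s+\alpha\le\lambda_+\qquad\text{and}\qquad s-\alpha\ge2s_*-\lambda_+ .$$
Recall that $2s_*-\lambda_+\le\lambda_-$. If both points $s\pm\alpha$ lie in the support, both inequalities hold. Otherwise $\alpha>0$ and $\nu$ is a point mass.

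- If the mass is at $s-\alpha$, the second inequality holds. Also $s<1$, so $s+\alpha=2s-(s-\alpha)<2-\lambda_-<\lambda_+$.
- If the mass is at $\lambda=s+\alpha$, the first inequality holds and $\lambda>1$. The quantity $s-\alpha=2(1-\theta)+(2\theta-1)\lambda$ is affine in $\lambda$. It equals $1$ at $\lambda=1$ and $2s_{\mathrm{top}}-\lambda_+$ at $\lambda=\lambda_+$. Both values are at least $2s_*-\lambda_+$.

**Step 2: Approximate equilibria.** Let $\nu_t$ be the spectral measure of $x_t$ for $H$, and put
$$\beta_t=\big\|[(H-s_t)^2-\alpha_t^2]x_t\big\|^2=\int\big((\lambda-s_t)^2-\alpha_t^2\big)^2d\nu_t .$$
There is $\delta_1>0$, depending only on $\gamma,\theta,\varepsilon$, such that

$$\beta_t+|b_t|\le\delta_1\quad\Longrightarrow\quad\alpha_t\le e^{\varepsilon/4}\psi(s_t), \tag{18}$$

provided that $s_t\in J_0$ and the spectrum lies in $[\lambda_--\delta_1,\lambda_++\delta_1]$. If not, take counterexamples $(\nu,s,\alpha)$ with $\delta_1\to0$. A subsequence converges, weakly in $\nu$, to a triple as in Step 1 with $\alpha\ge e^{\varepsilon/4}\psi(s)>\psi(s)$. This is a contradiction.

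**Step 3: Most times are approximate equilibria.** Apply Proposition 1 with $\zeta=(\min_{s\in J_0}\psi(s)/s)^L$, where $\delta$ and $L$ are chosen below. We show that

$$\|y_L\|\le e^{\varepsilon L/2}\|y_0\|\prod_{t<L}\frac{\psi(s_t)}{s_t}. \tag{19}$$

This is clear if $\|y_L\|\le\zeta\|y_0\|$. Otherwise $\sum_{t<L}|b_t|\le\delta L$. Since $0\le\mathcal E_t\le16$, summing (10) gives
$$\sum_{t\le L-2}\big[\theta\|\Delta_t\|^2+(1-\theta)(s_{t+1}-s_t)^2\big]\le16+8\delta L .$$
Moreover,
$$[(H-s_t)^2-\alpha_t^2]x_t=\alpha_t\Delta_t+\alpha_t(s_{t+1}-s_t)x_{t+1}.$$
So the mean of $\beta_t+|b_t|$ over $t<L$ is at most $C(\delta+1/L)$.

The hypothesis of (18) therefore fails for at most a fraction $C(\delta+1/L)/\delta_1$ of the times. At those times $\alpha_t\le4\le C\psi(s_t)$. Since $\|y_L\|=\|y_0\|\prod_{t<L}\alpha_t/s_t$, choosing $\delta$ small and then $L$ large proves (19).

The product in (19) is at least $\zeta$. Hence (9) turns (19) into (12) for small $c$. ∎

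## Appendix E. Proof of Theorem 1

Here $\varepsilon$ is an auxiliary small parameter, and $C$ without a subscript depends only on $\gamma,\theta$. The random events above hold simultaneously for all initial points. They can therefore be applied to every block of $L$ iterations.

### E.1 Upper bound on the rate

Let $\theta<1$ and $\rho<1$, so that $\lambda_+<2s_*$. For $s\ge s_*$ we have $\psi(s)/s\le\lambda_+/s-1\le\rho$. For $s\le s_*$ we have $\psi(s)/s\le1+(\lambda_+-2s_*)/s\le\rho$. So (12) gives

$$\|g_L\|\le(e^\varepsilon\rho)^L\|g_0\|. \tag{20}$$

If $\theta=1$, then $\rho=(\lambda_+-\lambda_-)/(\lambda_++\lambda_-)$ and $b_t=s_t-R(y_t)$. Put $Q_t=\langle y_t,H^{-1}y_t\rangle$ and $\kappa_t=\|y_t\|^2/(R(y_t)Q_t)\le1$. Direct expansion and Kantorovich's inequality give
$$\frac{Q_{t+1}}{Q_t}=1-\kappa_t+\kappa_t\frac{b_t^2}{s_t^2}\le\Big(\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\Big)^2+C|b_t| .$$
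Proposition 1 with $\zeta=\rho^L$, together with the arithmetic–geometric mean inequality, yields $\|y_L\|^2\le C(\rho^2+C\delta)^L\|y_0\|^2$ w.h.p. Taking $\delta$ small, $L$ large and $c$ small gives (20) again.

Choose $\varepsilon$ with $e^\varepsilon\rho<1$ and iterate (20). Within a block the error grows by at most $C^L$, so a run that starts close enough stays where Lemma 1 applies. This proves (i).

### E.2 Lower bound and limiting stepsize

Let $\theta<1$, and for now allow any value of $\rho$. Take $L$ from Proposition 2. Put
$$a_t^\pm=|\langle g_t,v_\pm\rangle|,\qquad\chi_t^\pm=a_t^\pm/\|g_t\|,\qquad\ell_+(s)=\lambda_+-s,\qquad\ell_-(s)=s-\lambda_- .$$
Note that $a_0^\pm$ and $|\langle E_0,v_\pm\rangle|$ agree up to constant factors.

The linear iteration multiplies the component along $v_+$ by $1-\lambda_{\max}/s_t$, and the component along $v_-$ by $1-\lambda_{\min}/s_t$. The functions $\ell_\pm$ are bounded below on $J_0$. By (9), there is $M=M(\gamma,\theta,\varepsilon)$ such that, w.h.p. and for small $\|E_0\|_F$,

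$$a_0^\pm\ge M\|g_0\|^2\quad\Longrightarrow\quad a_L^\pm\ge e^{-\varepsilon L}a_0^\pm\prod_{t<L}\frac{\ell_\pm(s_t)}{s_t}. \tag{21}$$

Dividing by (12), we then have

$$\chi_L^\pm\ge e^{-2\varepsilon L}\chi_0^\pm\prod_{t<L}\frac{\ell_\pm(s_t)}{\psi(s_t)}. \tag{22}$$

Call the sign $+$ *active* always, and the sign $-$ active when $s_*=1+\gamma$. For active signs $\ell_\pm\ge\psi$, and

$$\sum_{\text{active}}\log\frac{\ell_\pm(s)}{\psi(s)}\ge\frac12|s-s_*|\qquad(s\in J_0). \tag{23}$$

To check (23), use $\log(\ell/\psi)\ge(\ell-\psi)/4$ in the first two of the following cases.

- If $s\le s_*$, then $\ell_+-\psi\ge2(s_*-s)$.
- If $s>s_*=1+\gamma$, then $\ell_--\psi\ge2(s-s_*)$.
- If $s>s_*=s_{\mathrm{top}}$, the exponential factor in (11) gives $\log(\ell_+/\psi)\ge s-s_*$.

Suppose that (12) and the hypothesis of (21) hold, for the active signs, in each of the first $k$ blocks. Let $\chi$ be the smallest active $\chi_0^\pm$. Since $\chi^\pm_{kL}\le1$, (22) and (23) give

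$$\frac1{kL}\sum_{t<kL}|s_t-s_*|\le8\varepsilon+\frac{4\log(1/\chi)}{kL}. \tag{24}$$

Also $\|g_{kL}\|\ge a_{kL}^+$, and $\log(\ell_+(s)/s)\ge\log\rho-C|s-s_*|$ on $J_0$. By (21) and (24),

$$\frac1{kL}\log\frac{\|g_{kL}\|}{\|g_0\|}\ge\log\rho-C\varepsilon-\frac{C\log(1/\chi)}{kL}. \tag{25}$$

Now let $e^{3\varepsilon}\rho<1$. By (20) and (22), for each active sign the ratio $a_t^\pm/\|g_t\|^2=\chi_t^\pm/\|g_t\|$ does not decrease from one block to the next. So the hypothesis of (21) propagates, and (24) and (25) hold for every $k$.

Let $k\to\infty$. For $(k-1)L\le t\le kL$ we have $\|g_t\|\ge C^{-L}\|g_{kL}\|$. Also $|\mu_t-1/s_*|\le C|s_t-s_*|$. Since $\varepsilon$ is arbitrary, (ii) follows.

### E.3 Instability

Let $\rho>1$. Then $\theta<1$ and $s_*=s_{\mathrm{top}}<\lambda_+/2<1+\gamma$, so only the sign $+$ is active. Suppose that $\|E_t\|_F\le c$ for all $t$. We derive a contradiction for small $c$.

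**Step 1: An expanding cone.** Fix $\bar s\in(s_*,\lambda_+/2)$. There is $\delta>0$ with $\lambda_+-2\delta>2\bar s$ such that, w.h.p. and for small $c$,

$$g_t\ne0,\quad R(g_t)\ge\lambda_+-2\delta\quad\Longrightarrow\quad s_t\le\bar s. \tag{26}$$

For $\theta=0$ this follows from Lemma 1. For $\theta>0$, take $\eta$ from Lemma 3 with accuracy $(\bar s-s_*)/2$, and choose $K\ge4/\eta$ and $\delta\le\eta^3/3$. At most $\eta K$ cells meet $[\lambda_+-\eta,\lambda_++\eta]$. W.h.p. $\lambda_{\max}\le\lambda_++\delta$. Markov's inequality then bounds the spectral mass of $g_t/\|g_t\|$ outside these cells by $3\delta/\eta\le\eta^2$. So $g_t$ is localized, and (26) follows from Lemma 3 and (5).

Under the hypothesis of (26), put $R=R(g_t)$ and $y=(I-\mu_tH)g_t$. Let $\nu$ be the spectral measure of $g_t/\|g_t\|$. Then
$$\|y\|\ge(R/s_t-1)\|g_t\|\ge(1+2\omega)\|g_t\|$$
for a constant $\omega>0$. Moreover $R(y)\ge R$, because $R>2s_t$ and
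$$\int(\lambda-R)(\lambda-s_t)^2d\nu=\int(\lambda-R)^2(\lambda+R-2s_t)\,d\nu\ge0 .$$
By (5), it follows that
$$\|g_{t+1}\|\ge(1+\omega)\|g_t\|,\qquad R(g_{t+1})\ge R(g_t)-C\|g_t\| .$$

Suppose that $g_t\ne0$ and $R(g_t)\ge\lambda_+-\delta$ at some time. While the hypothesis of (26) persists, the norms grow geometrically and are at most $Cc$. The accumulated loss in $R$ is therefore at most $Cc<\delta$. So the hypothesis persists forever and $\|g_t\|\to\infty$, a contradiction.

**Step 2: The run enters the cone.** Let $\chi=\chi_0^+$, and let $k\ge1$ be the least integer with $\varepsilon kL\ge\log(1/\chi)$. We have $\|g_{jL}\|\le C^{jL}\|g_0\|$. As long as (22) applies, we also have $\chi_{jL}^+\ge e^{-2\varepsilon jL}\chi$. So the hypothesis of (21) holds in the first $k$ blocks if
$$M(Ce^{2\varepsilon})^{kL}\|g_0\|\le\chi .$$
Since $kL\le L+\varepsilon^{-1}\log(1/\chi)$, this follows from $\|g_0\|\le c'\chi^p$, for suitable $c',p>0$ depending only on $\gamma,\theta,\varepsilon$. The condition on $E_0$ in (iii), with suitable constants, guarantees this inequality.

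Put $\Gamma_t=\|(I-H/s_*)g_t\|/\|g_t\|$. By (5),
$$\|g_{t+1}\|/\|g_t\|\le\Gamma_t+C|s_t-s_*|+Cc .$$
By (25) and the arithmetic–geometric mean inequality, the mean of the left side over $t<kL$ is at least $\rho-C\varepsilon$. Taking $c\le\varepsilon$ and using (24), we find $t<kL$ with $\Gamma_t\ge\rho-C\varepsilon$.

For $0\le\lambda\le\lambda_{\max}$,
$$(\lambda-s_*)^2\le(\lambda_{\max}-s_*)^2-(\lambda_{\max}-2s_*)(\lambda_{\max}-\lambda).$$
Integrate against the spectral measure of $g_t/\|g_t\|$. The left side becomes $s_*^2\Gamma_t^2$. Since $s_*\rho=\lambda_+-s_*$ and $\lambda_+>2s_*$, we obtain $R(g_t)\ge\lambda_+-C\varepsilon$ w.h.p. Choosing $\varepsilon$ with $C\varepsilon\le\delta$ puts us in the situation of Step 1. This proves (iii). ∎
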